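\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for Dual Learning\\ in Layered Control Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yang and Matni that the dual map coordinating a planner and a tracking controller converges geometrically for the linear quadratic regulator (LQR). The proof consists of one change of variables and one variance computation. The printed theorem needs a correction: its step size has a sign error, and even with the sign repaired it is false in the spectral norm. In the Frobenius norm we prove it under a weaker hypothesis, lowering the batch size from $2d\kappa^2$ to $(d+1)\kappa$, where $d$ is the state dimension and $\kappa$ is a condition number. We also recover the spectral-norm inequality by changing only the step size, and extend both results to suboptimal tracking.
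\end{abstract}

\section{Introduction}
In a layered control policy, a planner proposes a reference and a tracking controller tries to follow it. The executed trajectory generally differs from the plan. \citet{ym} close this gap with a \emph{dual network}, which shifts the reference before it is tracked and is trained on the observed mismatch. Their main result, Theorem~1, says that for LQR problems this training converges geometrically to the optimal dual map.

Their proof solves the tracking problem, substitutes its value function into the planning problem, solves that, and subtracts the two trajectories. Separate arguments compute the optimal dual map and show that it is a fixed point. A Wishart estimate then controls the sampling error. Here we take the mismatch itself as the decision variable, so that neither layer has to be solved. One quadratic function yields the optimal dual map, the fixed point, and the definiteness needed for contraction. Expanding a square finishes the proof.

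\subsection{Related Work}
\subsubsection{Layered control and learned dual variables}
\citet{srikanthan} derive planning and tracking layers from an augmented Lagrangian; see \citet{matni} for the wider framework. Multipliers are learned as functions of the problem data in other settings by \citet{kotary} and \citet{boero}. The algorithm, its error recursion, and the perturbation model studied here are due to \citet{ym}. Theirs is the only earlier proof of this theorem that we know of.

\subsubsection{Method of multipliers}
The optimal cost as a function of the constraint residual is known as the \emph{primal functional}. It is a classical tool for analyzing multiplier methods \citep[\S2.2.3]{bertsekas}, closely tied to their proximal interpretation \citep{rockafellar}. Our change of variables applies this idea to the two layers.

\subsubsection{Mean-square analysis of stochastic gradient methods}
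Our variance computation is the standard one for least-mean-squares filters with Gaussian inputs \citep{horowitz,feuer}. Mini-batches are treated by \citet{jain}, and \citet[\S8]{valeyre} gives the exact stability threshold for one output with isotropic inputs. Neither this technique nor the primal functional is new. We derive the little that we need of each.

\subsection{Statement of Contributions}
First, we prove the convergence theorem from first principles in the Frobenius norm, with the exact mean-square rate and a smaller batch size (Theorem~\ref{thm:main}). Second, we show that the printed statement must be corrected (Proposition~\ref{prop:false}), and give two corrections that keep the spectral norm (Proposition~\ref{prop:spectral}). These two propositions quote standard facts about Gaussian matrices; Theorem~\ref{thm:main} quotes nothing. Third, we deduce the robustness guarantee for suboptimal tracking (Theorem~\ref{thm:robust}).

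\section{Problem Formulation}\label{sec:problem}
Let $x_{t+1}=Ax_t+Bu_t$ with $x_0=\xi\in\R^d$. Stacking $x=x_{0:T}$ and $u=u_{0:T-1}$ gives $x=Eu+F\xi$ for fixed matrices $E$ and $F$. The stage costs $Q\succeq0$ and $R\succ0$ stack to block-diagonal matrices $\cQ\succeq0$ and $\cR\succ0$. With a reference $r$, the LQR problem reads
\begin{equation}\label{eq:lqr}
\min_{r,u}\ r^\top\cQ r+u^\top\cR u\quad\text{s.t.}\quad r=x,\qquad\text{where }x=Eu+F\xi .
\end{equation}
Fix $\rho>0$. A (scaled) dual variable $\nu$ is \emph{optimal} if the solution of \eqref{eq:lqr} minimizes the Lagrangian $r^\top\cQ r+u^\top\cR u+\rho\nu^\top(r-x)$ over all $(r,u)$. We write $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}_F$ and $\norm{\cdot}_2$ for the Frobenius and spectral norms.

Given $\xi$ and $\nu$, the planner and the tracking controller solve, respectively,
\begin{equation}\label{eq:layers}
\min_r\ r^\top\cQ r+p^*(r+\nu;\xi),\qquad
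p^*(\tilde r;\xi)=\min_u\ u^\top\cR u+\frac\rho2|\tilde r-x|^2,
\end{equation}
where the controller receives $\tilde r=r+\nu$. The dual network is a linear map $\nu=\Theta\xi$. Starting from a fixed $\Theta^{(0)}$, iteration $k$ draws fresh independent samples $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_d)$, solves \eqref{eq:layers} with $\nu_i=\Theta^{(k)}\xi_i$, and sets
\begin{equation}\label{eq:update}
\Theta^{(k+1)}=\Theta^{(k)}+\frac\eta N\sum_{i=1}^N(r_i-x_i)\xi_i^\top .
\end{equation}
Our $d$ and $N$ are the $d_x$ and the batch size $B$ of \citet{ym}.

\section{Analysis for Linear Quadratic Regulator}
We state the results for exact layers first and for perturbed layers second. Appendix~\ref{app:main} contains the whole proof of Lemma~\ref{lem:mismatch} and Theorem~\ref{thm:main}. It does not depend on the later appendices, which prove the remaining statements.

\subsection{With Optimal Tracking}
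The update \eqref{eq:update} sees the layers only through the mismatch $r-x$. This mismatch is a fixed linear image of the error in the dual variable.

\begin{lemma}\label{lem:mismatch}
There is a symmetric matrix $W\succeq0$ such that, for every $\xi$, the unique optimal dual variable is $\Theta^*\xi$ with $\Theta^*=-WF$, and for every $\nu$ the solution of \eqref{eq:layers} satisfies
\[
r-x=H(\nu-\Theta^*\xi),\qquad H=-(I+W)^{-1}\prec0 .
\]
\end{lemma}

As the coefficient of $\nu$ in $r-x$, this $H$ is the matrix of the same name in \citet{ym}. Put
\[
L=\sigma_{\max}(H),\qquad \mu=\sigma_{\min}(H),\qquad \kappa=L/\mu,\qquad D_k=\Theta^{(k)}-\Theta^* .
\]

\begin{theorem}\label{thm:main}
Let $\eta=2/(L+\mu)$ and $N>(d+1)\kappa$. In particular, any $N>2d\kappa^2$ is allowed. Then for every $\Theta^{(0)}$ and every $k\ge0$,
\[
\E\norm{D_k}_F\le\big(\E\norm{D_k}_F^2\big)^{1/2}\le\gamma^k\norm{D_0}_F,
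\qquad
\gamma^2=\frac{(\kappa-1)^2+4\kappa^2(d+1)/N}{(\kappa+1)^2}\in(0,1).
\]
Consequently $\E\norm{D_k}_2\le\sqrt d\,\gamma^k\norm{D_0}_2$.
\end{theorem}

\paragraph{Comparison to the printed statement}
Theorem~1 of \citet{ym} asserts that
\begin{equation}\label{eq:printed}
\E\norm{D_k}_2\le\gamma^k\norm{D_0}_2\quad\text{for all }k,\text{ with }\gamma\in(0,1),
\end{equation}
when $\eta=2/(L-\mu)$ and $N>2d\kappa^2$. The minus sign is a misprint, as their proof takes $\eta=2/(L+\mu)$. The norm needs more care. Their sampling estimate (Lemma~4) is in the Frobenius norm, and their Appendix~C uses that norm when it recalls the one-step bound. Under this reading, Theorem~\ref{thm:main} gives their full conclusion from a weaker hypothesis. Under the spectral reading, the claim fails for both step sizes.

\begin{proposition}\label{prop:false}
Let $T=1$, $A=B=Q=R=I_d$ and $\rho=2$. There is a $\Theta^{(0)}$ with $\norm{D_0}_2=1$ such that:
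\begin{enumerate}
\item[(i)] if $\eta=2/(L-\mu)$, then $\E\norm{D_k}\ge7^k\norm{D_0}$ for every $N$ and every norm;
\item[(ii)] if $\eta=2/(L+\mu)$ and $N=\lfloor2d\kappa^2\rfloor+1$, then $\E\norm{D_1}_2>3/2$ for all large $d$.
\end{enumerate}
\end{proposition}

The gap behind (ii) lies in their Lemma~4. Its proof takes the mean squared Frobenius error of the sample covariance to be $2d/N$, whereas the true value is $d(d+1)/N$; see \eqref{eq:variance}. Our proof of Theorem~\ref{thm:main} never bounds the norm of that error, which is why a batch size linear in $d$ still suffices.

The spectral inequality itself can be kept in two ways. The first changes nothing in the printed theorem except its step size.

\begin{proposition}\label{prop:spectral}
Inequality \eqref{eq:printed} holds for every $\Theta^{(0)}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $N>2d\kappa^2$ and $0<\eta\le\mu/(72dL^2)$, with $\gamma=1-\eta\mu/72$;
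\item[(ii)] $N>36d\kappa^2$ and $\eta=2/(L+\mu)$, with $\gamma=1-\eta\mu\big(1-6\kappa\sqrt{d/N}\big)$.
\end{enumerate}
\end{proposition}

\subsection{With Suboptimal Tracking}
Let $u^*(\tilde r,\xi)$ be the optimal tracking input in \eqref{eq:layers}. Following \citet{ym}, suppose that the planner and the controller instead use
\begin{equation}\label{eq:perturb}
\hat p=p^*+(\tilde r-F\xi)^\top\Delta_P(\tilde r-F\xi),\qquad
\hat u=u^*+\Delta_{u,r}\tilde r+\Delta_{u,\xi}\xi .
\end{equation}
Let $\epsilon_P,\epsilon_{u,r},\epsilon_{u,\xi}$ be the spectral norms of the three perturbations.

\begin{theorem}\label{thm:robust}
Take $\eta$, $N$ and the rate $\gamma$ from Theorem~\ref{thm:main} with $\norm\cdot=\norm\cdot_F$, or from Proposition~\ref{prop:spectral} with $\norm\cdot=\norm\cdot_2$. There is a constant $C$, depending only on $A,B,Q,R,T,\rho$, such that for all sufficiently small $\epsilon_P$ and $\epsilon_{u,r}$ the iterates under \eqref{eq:perturb} satisfy
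\[
\E\norm{D_k}\le\hat\gamma^k\norm{D_0}+\frac{1-\hat\gamma^k}{1-\hat\gamma}\,C(\epsilon_P+\epsilon_{u,r}+\epsilon_{u,\xi}),
\qquad \hat\gamma=\gamma+C(\epsilon_P+\epsilon_{u,r})<1 .
\]
\end{theorem}

This is Theorem~2 of \citet{ym} as stated in their main text, with a linear error term. We do not claim the explicit constants of their Appendix~C, which rest on their Lemma~4.

\section{Conclusion}
In terms of the mismatch between plan and execution, the two layers minimize a single quadratic, and dual learning is a least-mean-squares iteration. Its convergence follows without the tracking value function, the closed-form trajectories, or a norm bound on the sample covariance. The mean-square rate obtained this way is exact. We have not optimized the constants in the spectral-norm versions.

\appendix

\section{Proofs for Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:mismatch}]
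Replace the variable $r$ by $e=r-x$, so that $r=Eu+(e+F\xi)$. The cost $r^\top\cQ r+u^\top\cR u$ is then a nonnegative quadratic form in $(u,\,e+F\xi)$, positive definite in $u$. Its minimizer in $u$ is therefore linear in $e+F\xi$, and its minimum has the form
\begin{equation}\label{eq:V}
V(e)=\frac\rho2\,(e+F\xi)^\top W(e+F\xi),\qquad W=W^\top\succeq0,
\end{equation}
with $W$ independent of $\xi$. A dual variable $\nu$ is optimal exactly when $e=0$ minimizes the convex function $V(e)+\rho\nu^\top e$, that is, when $\nu=-WF\xi$.

The nested problems \eqref{eq:layers} minimize the same cost plus $\frac\rho2|e+\nu|^2$, jointly over $(e,u)$. Their mismatch thus minimizes $V(e)+\frac\rho2|e+\nu|^2$. Setting the gradient to zero gives $(I+W)e=-(\nu+WF\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\frac1N\sum_i\xi_i\xi_i^\top$ be the sample covariance at iteration $k$; it is independent of $D_k$. By Lemma~\ref{lem:mismatch}, the update \eqref{eq:update} is
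\begin{equation}\label{eq:recursion}
D_{k+1}=D_k+\eta HD_kS=(I+\eta H)D_k+\eta HD_k(S-I).
\end{equation}
For $\xi\sim\mathcal N(0,I_d)$, the matrix $\E[|\xi|^2\xi\xi^\top]$ has diagonal entries $3+(d-1)$ and off-diagonal entries $0$. Since $S-I$ is an average of $N$ independent centered terms,
\begin{equation}\label{eq:variance}
\E[S-I]=0,\qquad \E[(S-I)^2]=\frac1N\big(\E[|\xi|^2\xi\xi^\top]-I\big)=\frac{d+1}N\,I .
\end{equation}
Expand the squared Frobenius norm of \eqref{eq:recursion}. The cross term has mean zero, so
\begin{equation}\label{eq:square}
\E\big[\norm{D_{k+1}}_F^2\mid D_k\big]
=\norm{(I+\eta H)D_k}_F^2+\frac{d+1}N\norm{\eta HD_k}_F^2
\le\gamma^2\norm{D_k}_F^2,
\end{equation}
because $\norm{I+\eta H}_2=\frac{\kappa-1}{\kappa+1}$ and $\norm{\eta H}_2=\frac{2\kappa}{\kappa+1}$. Iterate and apply Jensen's inequality. As $(\kappa+1)^2-(\kappa-1)^2=4\kappa$, we have $\gamma<1$ exactly when $N>(d+1)\kappa$. The last claim follows from $\norm D_2\le\norm D_F\le\sqrt d\,\norm D_2$ for matrices with $d$ columns.
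\end{proof}

If $HD_0=-LD_0$, then $HD_k=-LD_k$ for all $k$, and \eqref{eq:square} is an equality. So at this step size, neither the mean-square rate nor the batch size required for mean-square convergence can be improved.

\section{Proofs of Propositions \ref{prop:false} and \ref{prop:spectral}}\label{app:spectral}
Let $N\ge d$ and $s=\sqrt{d/N}$. Let $\alpha\le\beta$ be the extreme singular values of $N^{-1/2}[\xi_1\ \cdots\ \xi_N]$, so that $\alpha^2$ and $\beta^2$ are the extreme eigenvalues of $S$. We use three classical facts.
\begin{enumerate}
\item[(F1)] If $d\to\infty$ and $d/N\to y\in(0,1)$, then $\beta^2\to(1+\sqrt y)^2$ in probability \citep{geman}.
\item[(F2)] Gordon's theorem: $1-s\le\E\alpha\le\E\beta\le1+s$ \citep[Theorem~5.32]{vershynin}.
\item[(F3)] The Gaussian Poincar\'e inequality: an $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$ \citep[\S3.7]{blm}.
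\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Write $e+F\xi=(z_0,z_1)$. Then $V=\min_u\big(|z_0|^2+|z_1+u|^2+|u|^2\big)=|z_0|^2+\frac12|z_1|^2$. Hence $H=-\operatorname{diag}(\frac12I,\frac23I)$, so $\mu=\frac12$, $L=\frac23$ and $\kappa=\frac43$. Take $D_0=[\,0\ \ I\,]^\top$, which satisfies $HD_0=-\frac23D_0$.

(i) Here $\eta=12$, and \eqref{eq:recursion} gives $\E D_k=(I+\eta H)^kD_0=(-7)^kD_0$. Apply Jensen's inequality.

(ii) Here $\eta=\frac{12}7$, so $D_1=D_0(I-\frac87S)$ and $\norm{D_1}_2\ge\frac87\beta^2-1$. Since $d/N\to\frac9{32}>\frac14$, (F1) shows that $\beta^2>\frac94$ with probability tending to one. On that event $\norm{D_1}_2>\frac{11}7$, and $\frac{11}7>\frac32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Both $\alpha$ and $\beta$ are $N^{-1/2}$-Lipschitz functions of the samples, and $1/N\le s^2$. So (F2) and (F3) give
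\begin{equation}\label{eq:moments}
\E\alpha^2\ge(1-s)^2,\qquad \E\beta^2\le(1+s)^2+s^2,\qquad \E(\beta-\alpha)^2\le8s^2 .
\end{equation}
Since $N\ge d+1$, \eqref{eq:variance} also gives $\E\beta^4\le\E\operatorname{tr}S^2\le2d$.

Put $a=(L+\mu)/2$ and $b=(L-\mu)/2=\norm{H+aI}_2$. Then $D_{k+1}=D_k(I-\eta aS)+\eta(H+aI)D_kS$, so
\[
\norm{D_{k+1}}_2\le g\,\norm{D_k}_2,\qquad g=\max_{|v|=1}\big(|v-\eta aSv|+\eta b|Sv|\big).
\]
As $g$ is independent of $D_k$, it suffices to show that $\E g\le\gamma$.

(i) Let $|v|=1$ and $m=(\alpha^2+\beta^2)/2$. From $2m|Sv|\le|Sv|^2+m^2$ we get
\[
|Sv|-v^\top Sv\le\frac{|Sv-mv|^2}{2m}\le\frac{(\beta^2-\alpha^2)^2}{8m}\le\frac{(\beta-\alpha)^2}2 .
\]
From $|z|\le(1+|z|^2)/2$ we get $|v-\eta aSv|\le1-\eta a\,v^\top Sv+\frac12\eta^2L^2\beta^4$. Since $a-b=\mu$, these combine to
\[
g\le1-\eta\mu\Big[\alpha^2-\frac{\kappa-1}4(\beta-\alpha)^2\Big]+\frac12\eta^2L^2\beta^4 .
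\]
By \eqref{eq:moments} and $\kappa s<1/\sqrt2$, the bracket has mean at least
\[
(1-s)^2-2(\kappa-1)s^2\ \ge\ 1-(2+\sqrt2)s+3s^2\ \ge\ 1-\frac{(2+\sqrt2)^2}{12}\ >\ \frac1{36}.
\]
Thus $\E g\le1-\eta\mu/36+\eta^2L^2d\le1-\eta\mu/72$.

(ii) This is the argument of \citet{ym} with a valid covariance estimate. Now $\eta a=1$, so
\[
g\le\norm{S-I}_2+\eta b\big(1+\norm{S-I}_2\big)=1-\eta\mu+\eta L\norm{S-I}_2 .
\]
The entry $S_{11}$ lies in $[\alpha^2,\beta^2]$ and has mean $1$ and variance $2/N$. By \eqref{eq:moments} and $s<\frac16$,
\[
\E\norm{S-I}_2\le\E(\beta^2-\alpha^2)+\E|S_{11}-1|\le4s+s^2+\sqrt2\,s\le6s .
\]
Hence $\E g\le\gamma$, and $\gamma\in(0,1)$ because $0<6\kappa s<1$ and $\eta\mu\le1$.
\end{proof}

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}
We compute the change in the mismatch and add it to the one-step bounds above.

\begin{proof}
Replacing $\Delta_P$ by its symmetric part leaves $\hat p$ unchanged and does not increase its norm, so assume that it is symmetric. Put $y=\tilde r-F\xi$. The tracking cost $u^\top\cR u+\frac\rho2|y-Eu|^2$ is positive definite in $(u,y)$. Hence $u^*=Uy$ and $p^*=y^\top Py$ for fixed matrices $U$ and $P\succ0$. Let $K=\cQ+P$ and assume $\epsilon_P\le\lambda_{\min}(K)/2$.

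Since $r=y+F\xi-\nu$, the exact and perturbed planners choose $y$ and $\hat y$ with
\[
Ky=\cQ(\nu-F\xi)=(K+\Delta_P)\hat y .
\]
Thus $\hat y-y=-K^{-1}\Delta_P\hat y$, and $\hat y=J(\nu-F\xi)$ with $J=(K+\Delta_P)^{-1}\cQ$ and $\norm J_2\le2\norm\cQ_2/\lambda_{\min}(K)$. The two mismatches are
\[
r-x=(I-EU)y-\nu,\qquad
\hat r-\hat x=(I-EU)\hat y-\nu-E\Delta_{u,r}(\hat y+F\xi)-E\Delta_{u,\xi}\xi .
\]
For $\nu=\Theta^{(k)}\xi$, subtracting them and using Lemma~\ref{lem:mismatch} gives $\hat r-\hat x=(HD_k+\Delta D_k+\Gamma)\xi$, where
\[
\Delta=-\big[(I-EU)K^{-1}\Delta_P+E\Delta_{u,r}\big]J,\qquad
\Gamma=\Delta(\Theta^*-F)-E(\Delta_{u,r}F+\Delta_{u,\xi}).
\]

The recursion \eqref{eq:recursion} therefore gains the term $\eta(\Delta D_k+\Gamma)S$. In every case $N\ge d+1$, so \eqref{eq:variance} gives $\E\norm S_2\le(\E\operatorname{tr}S^2)^{1/2}\le\sqrt{2d}$. The one-step bound of Appendix~\ref{app:main} or~\ref{app:spectral} and the triangle inequality yield
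\[
\E\norm{D_{k+1}}\le\big(\gamma+\eta\sqrt{2d}\,\norm\Delta_2\big)\E\norm{D_k}+\eta\sqrt{2d}\,\norm\Gamma .
\]
Since $\eta\le2/(L+\mu)$, the formulas for $\Delta$ and $\Gamma$ give a constant $C$, depending only on the problem data, with
\[
\eta\sqrt{2d}\,\norm\Delta_2\le C(\epsilon_P+\epsilon_{u,r}),\qquad
\eta\sqrt{2d}\,\norm\Gamma\le C(\epsilon_P+\epsilon_{u,r}+\epsilon_{u,\xi}).
\]
If $C(\epsilon_P+\epsilon_{u,r})<1-\gamma$, then $\hat\gamma<1$, and summing the geometric series proves the claim.
\end{proof}

\end{document}
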